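# The tractability frontier of well-designed SPARQL with clique-guarded SELECT and FILTER

Claude

*Autonomous unpublished manuscript*

## Abstract

Romero proved that, unless FPT = W[1], a recursively enumerable class of well-designed SPARQL queries over AND, OPTIONAL and UNION is tractable exactly when it has bounded domination width. We extend this classification to queries that also use SELECT and FILTER with (in)equalities, provided they are *clique-guarded*. Roughly, the projected-away variables passed to an optional part must pairwise occur together in triple patterns, and so must the variables compared by a filter. There is no bound on the number of such variables. We introduce a computable measure, *fold width*, that equals domination width on Romero's fragment. Unless FPT = W[1], a recursively enumerable class of clique-guarded queries is fixed-parameter tractable if and only if it has bounded fold width. Some restriction on SELECT is unavoidable: if an optional part may receive two unguarded variables, then every non-trivial problem in W[1] is fpt-equivalent to the evaluation problem of some class.

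## 1 Introduction

RDF stores data as triples of identifiers, and SPARQL is the language used to query it. Pérez, Arenas and Gutierrez [15] isolated the *well-designed* fragment of SPARQL, whose queries can be drawn as forests of pattern trees [13]. Evaluation remains intractable in this fragment, so one asks which classes of queries are easy.

Romero [17] answered this question for the operators AND, OPTIONAL and UNION. Assuming FPT ≠ W[1], he showed that three conditions on a recursively enumerable class coincide: polynomial-time evaluation, fixed-parameter tractable evaluation, and bounded *domination width*. He noted that the first two conditions separate once SELECT or FILTER is allowed, and he raised the following question: *which classes are fixed-parameter tractable in the presence of these operators?*

We answer this question for *clique-guarded* queries, defined in Section 2.1. These may use all five operators, with arbitrary nesting of OPTIONAL and arbitrary repetition of predicates. They include all queries considered by Romero. Our main result is the following (Theorem 3). *Assume FPT ≠ W[1]. A recursively enumerable class of clique-guarded queries is fixed-parameter tractable if and only if it has bounded fold width.* For the subfamily of *exposed* queries, these conditions are also equivalent to polynomial time. Romero's queries are exposed, and their fold width is their domination width (Proposition 2), so his characterisation is a special case.

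We also show that no such dichotomy holds for unrestricted SELECT (Theorem 4). If an optional part may receive two projected-away variables without a guard, then the evaluation problems of query classes realise every non-trivial problem of W[1], up to fpt-equivalence. Unless FPT = W[1], some class is therefore neither fixed-parameter tractable nor W[1]-hard.

Several earlier results are close to ours. Barceló, Kröll, Pichler and Skritek [4] give sufficient conditions for tractability with projection. Mengel and Skritek [14] classify pattern trees with projection that are *simple*, meaning that no relation symbol is repeated. They need no guards, but they exclude UNION, FILTER and self-joins, so their theorem and ours are incomparable. Barceló, Dalmau, Feier, Lutz and Pieris [3] extend Grohe's theorem [11] to unions of conjunctive queries over databases promised to satisfy guarded constraints. Their guards are single atoms of bounded arity, whereas ours are cliques of any size.

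Our algorithm uses only those matches that can be folded to small treewidth, in the spirit of the query approximations of [5]. For hardness, we interpolate between this restricted evaluation and the true one until the answer changes. If the change is caused by a graph without large cliques, we combine the grid encoding of [11, 12] with a finite model theorem of Bárány, Gottlob and Otto [2]. That argument breaks down for large cliques, because it would produce instances in which every partial clique extends, and a greedy algorithm solves those. For large cliques we give a different reduction, based on retractions between relations (Lemma 7).

**Organisation.** Section 2 fixes the definitions. Section 3 introduces fold width and gives the algorithms. Section 4 proves hardness and the characterisation. Section 5 treats unguarded queries, and Section 6 lists open problems. Two proofs are deferred to the appendix.

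## 2 Preliminaries

**RDF graphs and t-graphs.** Let $\mathbf I$ and $\mathbf V$ be disjoint countably infinite sets of IRIs and variables. A *t-graph* is a finite set of *triple patterns*, that is, elements of $(\mathbf I\cup\mathbf V)^3$. An *RDF graph* is a t-graph without variables. We abbreviate $(s,p,o)$ to $p(s,o)$ and $(s,p,s)$ to $p(s)$. A t-graph is *over* $K\subseteq\mathbf I$ if all its IRIs lie in $K$. We write $S\to S'$ if some substitution for the variables of $S$ sends $S$ into $S'$. To *freeze* a t-graph is to replace its variables by distinct fresh IRIs.

**Treewidth.** Graphs are simple and undirected, and the empty set counts as a clique. The treewidth of a t-graph is that of the graph on its variables in which two variables are adjacent if they share a triple pattern. Treewidth does not increase under taking minors or gluing along cliques, and deleting $r$ vertices lowers it by at most $r$. A constraint satisfaction problem (CSP) whose scopes are cliques in a graph of treewidth at most $k$ can be solved in time polynomial in its size, with exponent $O(k)$.

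**Queries.** A *pattern tree* is a rooted tree in which each node $n$ carries a t-graph $\mathrm{pat}(n)$, with variable set $\mathrm{vars}(n)$, and a finite set of *filter conditions*. A filter condition is a Boolean combination of equalities between elements of $\mathrm{vars}(n)\cup\mathbf I$. The tree must be *well-designed*: the nodes containing any given variable form a connected set.

A *query* $q$ is a finite set of pattern trees together with a set of *output* variables. Its other variables are *hidden*. Nodes represent AND and FILTER, tree edges represent OPTIONAL, the set of trees represents UNION, and the output variables represent SELECT.

**Semantics.** A *mapping* is a finite partial function from $\mathbf V$ to $\mathbf I$. Two mappings are *compatible* if they agree wherever both are defined. A *match* of $n$ in an RDF graph $G$ is a mapping on $\mathrm{vars}(n)$ that sends $\mathrm{pat}(n)$ into $G$ and satisfies the filter conditions of $n$. A *subtree* of a pattern tree always contains the root. Its *children* are the nodes outside it whose parents lie in it.

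We use the usual tree semantics [13, 17]. A mapping $\nu$ is a *solution* if it is defined exactly on the variables of some subtree $T$, and

1. the restriction of $\nu$ to each node of $T$ is a match, and
2. no child of $T$ has a match compatible with $\nu$.

The set $[\![q]\!]_G$ of *answers* consists of the restrictions of solutions to the output variables.

### 2.1 Clique-guarded queries

The *interface* of a node is the set of variables it shares with its parent. The root has empty interface. The *fixed* variables of the root are its output variables. The fixed variables of any other node are the output variables in its interface. The remaining variables of a node are *open*.

**Definition 1.** A query is *clique-guarded* if the following hold for every node $n$.

1. Any two hidden variables in the interface of $n$ occur together in a triple pattern of a proper ancestor of $n$.
2. Any two open variables of $n$ that appear in the same filter condition occur together in a triple pattern of $n$ or of an ancestor.

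A query is *exposed* if no interface contains a hidden variable and no filter condition mentions an open variable.

Exposed queries are clique-guarded. The queries of [17] are those without filters and hidden variables, and they are exposed.

**Example 1.** Let the root be $\{e(?x_i,?x_j)\mid 1\le i<j\le m\}$, let its only child be $\{e(?x_i,?y)\mid 1\le i\le m\}$, and let $?y$ be the only output variable. This query is clique-guarded and has an interface of size $m$. Over a graph with edge relation $e$, the empty mapping is an answer if and only if some $m$-clique has no common neighbour.

### 2.2 The evaluation problem for a class

For a class $\mathcal C$ of queries, $\mathrm{EVAL}(\mathcal C)$ asks whether $\mu\in[\![q]\!]_G$, given $q$, $G$ and $\mu$ with the promise that $q\in\mathcal C$. We write $p\text{-}\mathrm{EVAL}(\mathcal C)$ for this problem parameterised by $|q|$. We follow [10] for FPT, W[1] and fpt-reductions. In particular, reductions are many-one and all parameter bounds are computable.

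## 3 A wider tractability condition

Given $q$ and $\mu$, we always write $K$ for the set of IRIs that occur in $q$ or in the range of $\mu$.

We shall often evaluate a query while *admitting* only some matches. This means that "match" is replaced by "admitted match" in both conditions of the definition of a solution. Doing so can remove answers and can also create new ones.

### 3.1 Fold width

Let $q$ be clique-guarded. For a node $n$, let $\Gamma(n)$ be the graph on the open variables of $n$ in which two variables are adjacent if they occur together in a triple pattern of $n$ or of an ancestor. The following sets are cliques of $\Gamma(n)$:

- the open variables of a triple pattern of $n$, of a filter condition of $n$, or of the interface of $n$;
- the hidden variables in the interface of a child of $n$.

Moreover, an edge of $\Gamma(n)$ that does not come from $\mathrm{pat}(n)$ joins two interface variables.

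**Definition 2 (Thin match).** Let $h$ be a match of $n$, and let $Y$ be the set of open variables that $h$ sends outside $K$. We call $h$ *$k$-thin* if $Y$ has a partition such that $h$ is constant on each class, and merging each class into one vertex turns $\Gamma(n)[Y]$ into a graph of treewidth at most $k$. Loops are discarded.

We write $\mu\in[\![q]\!]^k_G$ if $\mu$ is an answer when only $k$-thin matches are admitted.

**Definition 3 (Fold width).** The *fold width* $\mathrm{fw}(q)$ is the least $k_0\ge1$ such that, for all $k\ge k_0$, all $G$ and all $\mu$,
$$\mu\in[\![q]\!]_G\iff\mu\in[\![q]\!]^k_G .$$

This is well defined, since every match is $k$-thin once $k$ reaches the number of variables. The next proposition is proved in the appendix and is not needed for the other results.

**Proposition 1.** *The fold width of a clique-guarded query is computable.*

**Example 2.** Let $F$ be a connected graph containing a triangle. The query $q_F$ has output variables $?u_1,?u_2,?u_3$ and the following trees:

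- a root $\{e(?x,?y)\}$ with the three children $\{c_i(?x),e(?u_i,?v_i)\}$, for $i=1,2,3$;
- for each $i$, the single node $\{e(?x,?y),c_i(?x),c_i(?y)\}$;
- the single node $\{e(?z_a,?z_b),e(?z_b,?z_a)\mid ab\in E(F)\}$.

The last tree can contribute only the empty mapping, and all matches in the other trees are 2-thin. Suppose the other trees do not contribute the empty mapping. Then any match of the last tree yields a 3-colouring of $F$. So $F$ maps onto its triangle, and the last tree also has a 2-thin match. Hence $\mathrm{fw}(q_F)\le2$ for every $F$, including large cliques.

**Theorem 1 (Main tractability).** *If $\mathcal C$ is a class of clique-guarded queries of bounded fold width, then $p\text{-}\mathrm{EVAL}(\mathcal C)$ is in FPT.*

*Proof.* Let $k$ bound the fold width. We decide whether $\mu\in[\![q]\!]^k_G$ by trying every subtree $T$ whose set of output variables is $\mathrm{dom}(\mu)$.

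A $k$-thin match of $n$ takes at most $k+1$ values outside $K$ on any clique of $\Gamma(n)$. So we need only consider interface assignments that agree with $\mu$ and take at most $k+1$ values outside $K$. Each node has at most $f(|q|)\cdot|G|^{O(k)}$ of these, for a computable $f$.

We build one table per node, from the bottom up. For a child of $T$, the table lists the interface assignments that extend to no $k$-thin match. For a node $n$ of $T$, it lists those that extend to a $k$-thin match which agrees with $\mu$ and whose restriction to the interface of each child of $n$ is in that child's table. We accept if the table of the root is non-empty.

To compute an entry, we try all choices of the variables sent into $K$, of their values, and of a partition of the remaining variables as in Definition 2. Each choice gives a CSP with one unknown per class. Its constraints come from triple patterns, filter conditions, tables and the given assignment. Their scopes are cliques in a graph of treewidth at most $k$. The total time is therefore $f'(|q|)\cdot(|G|+|\mu|)^{O(k)}$, for a computable $f'$. ∎

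Theorem 1 cannot be improved to polynomial time unless P = NP. Indeed, over a properly coloured triangle, the empty mapping is an answer to $q_F$ exactly when $F$ is 3-colourable.

### 3.2 The case of exposed queries

Fold width extends Romero's measure. The following is proved in the appendix. As in [17], *NR normal form* means that every non-root node has a variable outside its interface.

**Proposition 2.** *For a query in NR normal form without filters and hidden variables, fold width equals domination width.*

The pebble algorithm of [17] also extends to all exposed queries. Write $S\to_{k+1}G$ if Duplicator wins the existential $(k+1)$-pebble game on a t-graph $S$ and an RDF graph $G$. We use these facts from [7] and [17, Propositions 2–4].

- For fixed $k$, the relation is decidable in polynomial time.
- $S\to G$ implies $S\to_{k+1}G$, and the converse holds if $S$ has treewidth at most $k$.
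- $S'\to S$ and $S\to_{k+1}G$ imply $S'\to_{k+1}G$.
- If t-graphs $S_i$ share no variables and $S_i\to_{k+1}G$ for all $i$, then $\bigcup_iS_i\to_{k+1}G$.

**Proposition 3.** *If $\mathcal C$ is a class of exposed queries of bounded fold width, then $\mathrm{EVAL}(\mathcal C)$ is in PTIME.*

*Proof.* Let $k$ bound the fold width. In an exposed query, $\mu$ determines all relevant interface values and filter conditions. Each node $n$ therefore needs at most two tests of the form $S\to G$, with $S$ over $K$. If $n$ is to lie in the subtree, $S$ is $\mathrm{pat}(n)$ with $\mu$ substituted for all output variables. If $n$ is to be a child of the subtree, $\mu$ is substituted for the interface only. Given the outcomes of these tests, one bottom-up pass over each tree decides whether $\mu$ is an answer.

The algorithm runs this procedure with $\to_{k+1}$ in place of $\to$. To see that it is correct, let $G^+$ be $G$ together with a frozen copy of every tested $S$ that passes. By the last two facts, $S'\to G^+$ implies $S'\to_{k+1}G$ for every $S'$ over $K$. This has two consequences.

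First, a tested t-graph passes exactly when it maps to $G^+$. So the algorithm decides whether $\mu\in[\![q]\!]_{G^+}$.

Second, the same t-graphs over $K$ of treewidth at most $k$ map to $G$ and to $G^+$. These determine which tests have $k$-thin matches. Hence
$$\mu\in[\![q]\!]_{G^+}\iff\mu\in[\![q]\!]^k_{G^+}\iff\mu\in[\![q]\!]^k_G\iff\mu\in[\![q]\!]_G.\qquad∎$$

## 4 A matching lower bound

### 4.1 Hardness and the characterisation

**Theorem 2 (Main hardness).** *Let $\mathcal C$ be a recursively enumerable class of clique-guarded queries of unbounded fold width. Then $p\text{-}\mathrm{EVAL}(\mathcal C)$ or its complement is W[1]-hard.*

**Theorem 3 (Main).** *Assume FPT ≠ W[1], and let $\mathcal C$ be a recursively enumerable class of clique-guarded queries. The following are equivalent.*

1. *$p\text{-}\mathrm{EVAL}(\mathcal C)$ is in FPT.*
2. *$\mathcal C$ has bounded fold width.*

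*If all queries in $\mathcal C$ are exposed, these conditions are also equivalent to:*

3. *$\mathrm{EVAL}(\mathcal C)$ is in PTIME.*

*Proof.* Theorem 1 gives (2)⇒(1). Theorem 2 gives (1)⇒(2), because FPT is closed under complement. For exposed queries, Proposition 3 gives (2)⇒(3), and (3)⇒(1) is trivial. ∎

The rest of this section proves Theorem 2. We reduce from the W[1]-complete problem of deciding whether an $\ell$-partite graph $H$, with given non-empty parts $V_1,\dots,V_\ell$, has an $\ell$-clique. We assume $\ell\ge2$.

An *$\ell$-gadget* for $(q,\mu)$ is an algorithm that turns such a graph $H$ into an RDF graph $G_H$ in time $c\cdot|H|^{O(1)}$, with an absolute exponent, and that has one of two *signs*:

- *positive*: $\mu\in[\![q]\!]_{G_H}$ if and only if $H$ has an $\ell$-clique;
- *negative*: $\mu\in[\![q]\!]_{G_H}$ if and only if $H$ has no $\ell$-clique.

Computing a gadget includes computing its sign and the constant $c$.

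### 4.2 Coloured graphs

Fix a clique-guarded query $q$ with $N$ variables and a mapping $\mu$. A *base* is a pair $(G,A)$ of an RDF graph $G$ and a finite graph $A$, with $V(A)\cap K=\emptyset$, such that the entries outside $K$ of each triple of $G$ form a clique of $A$. Every RDF graph is part of a base. We fix one base.

A *coloured graph* is a graph $B$ with a homomorphism $\pi:B\to A$. A *morphism* is a colour-preserving homomorphism. Morphisms and colourings are injective on cliques. A coloured graph is *small* if it has at most $N$ vertices. Up to isomorphism there are finitely many small coloured graphs, and we write $\mathcal A$ for their class.

For finite $B$, regard its vertices as IRIs outside $K$ and extend $\pi$ by the identity on $K$. Define the RDF graph
$$G(B)=\{t\in(K\cup V(B))^3\mid \pi(t)\in G\text{ and the entries of }t\text{ outside }K\text{ form a clique of }B\}.$$
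Then $(G(B),B)$ is again a base.

**Shapes.** A match of a node in $G$ is *tame* if it sends the fixed variables into $K$ and its interface values outside $K$ form a clique of $A$. Only tame matches matter in deciding whether $\mu$ is an answer. Indeed, suppose $\nu$ restricts to a match on each node of a subtree and has output part $\mu$. By Definition 1(1), these matches are tame, and so is every match of a child that is compatible with $\nu$.

The *shape* $Q_g$ of a tame match $g$ of $n$ is obtained from $\Gamma(n)$ by deleting the variables sent into $K$ and contracting each edge whose ends have the same value. It is a small graph, coloured by $g$.

For $\mathcal W\subseteq\mathcal A$, let $\mathrm{val}(\mathcal W)$ be the truth value of the statement that $\mu$ is an answer over $G$ when only tame matches with shape in $\mathcal W$ are admitted.

**Lemma 1.** *For a finite coloured graph $B$, the tame matches $h$ of $n$ in $G(B)$ correspond bijectively to the pairs $(g,f)$, where $g$ is a tame match of $n$ in $G$ and $f:Q_g\to B$ is a morphism. Here $g=\pi h$, and $f$ gives the values of $h$ outside $K$.*

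*Proof.* Let $h$ be a tame match in $G(B)$. Adjacent variables of $\Gamma(n)$ with values outside $K$ have equal or adjacent values, and these values are equal exactly when their colours are. So $h$ factors through a morphism from the shape of $\pi h$.

Conversely, a pair $(g,f)$ defines an assignment $h$ that sends each clique of $\Gamma(n)$ into the union of $K$ and a clique of $B$. Hence $h$ is tame and sends $\mathrm{pat}(n)$ into $G(B)$.

In both directions, the values compared by a filter condition lie in the union of $K$ and a clique, where $\pi$ is injective. So $h$ satisfies the condition if and only if $\pi h$ does. ∎

We say that $B$ *extends* a finite coloured graph $Q$ if, for every clique $R$ of $Q$, every morphism $Q[R]\to B$ extends to $Q$. We say that $B$ *realises* $\mathcal W$ if it extends every member of $\mathcal W$, and every small graph with a morphism to $B$ belongs to $\mathcal W$.

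**Lemma 2.** *If a finite $B$ realises $\mathcal W$, then $\mu\in[\![q]\!]_{G(B)}$ if and only if $\mathrm{val}(\mathcal W)$ is true.*

*Proof.* By Lemma 1, every tame match in $G(B)$ projects to an admitted match in $G$. Conversely, let $g$ be admitted, and take a lift of its interface values whose part outside $K$ is a clique of $B$. This lift is a morphism from a clique of $Q_g$ to $B$. It extends to $Q_g$, and so to a match in $G(B)$ above $g$.

Now a solution in $G(B)$ with output part $\mu$ projects to a solution of the restricted evaluation, because a compatible admitted match of a child would lift. In the other direction, a solution of the restricted evaluation with output part $\mu$ can be lifted node by node, starting at the root. The result is a solution, because a compatible match of a child would project to an admitted one. ∎

**Sums and closed classes.** Let $\mathcal G\subseteq\mathcal A$. A *$\mathcal G$-sum* is built from the empty graph in finitely many steps. Each step takes some $Q\in\mathcal G$, a clique $R$ of $Q$ and a morphism from $Q[R]$ to the current graph, and glues on a fresh copy of $Q$ along this morphism. The copy, including $R$, is a *summand*. Summands are induced subgraphs, and every clique of a non-empty sum lies in a summand.

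Let $\langle\mathcal G\rangle$ be the class of small graphs with a morphism to a $\mathcal G$-sum. A class $\mathcal W$ is *closed* if $\langle\mathcal W\rangle=\mathcal W$. In particular, a closed class contains every small graph that maps to one of its members.

**Lemma 3.** *A coloured graph that extends every member of $\mathcal G$ extends every $\mathcal G$-sum and every member of $\langle\mathcal G\rangle$. Moreover, $\langle\mathcal G\rangle$ is closed.*

*Proof.* Suppose $B$ extends two graphs that are glued along a clique. Any clique of the result lies on one side. We extend first over that side and then, from the common clique, over the other. Thus $B$ extends all sums. If $Q\to Q'$ and $B$ extends $Q'$, then $B$ extends $Q$, since the morphism maps each clique isomorphically onto a clique. This proves the first claim.

For the second, perform all possible gluing steps in a fair order. The resulting countable graph $U$ extends every member of $\mathcal G$, and the small graphs that map to $U$ are exactly those in $\langle\mathcal G\rangle$. By two applications of the first claim, $U$ extends every $\langle\mathcal G\rangle$-sum. Taking the empty clique shows that each such sum maps to $U$. Hence $\langle\langle\mathcal G\rangle\rangle=\langle\mathcal G\rangle$. ∎

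Let $\mathcal T_k=\langle\{Q\in\mathcal A\mid\mathrm{tw}(Q)\le k\}\rangle$. This is the class of small graphs with a morphism to a coloured graph of treewidth at most $k$.

A tame match is $k$-thin if and only if its shape lies in $\mathcal T_k$. Given a partition as in Definition 2, contract the monochromatic edges of the merged graph. The result is a coloured graph of treewidth at most $k$ to which the shape maps. Conversely, the fibres of such a morphism give a suitable partition. Therefore $\mathrm{val}(\mathcal A)$ and $\mathrm{val}(\mathcal T_k)$ are the truth values of $\mu\in[\![q]\!]_G$ and $\mu\in[\![q]\!]^k_G$, respectively.

**Finite templates.** A *labelled graph* is a coloured graph in which each vertex and each edge carries one label from a fixed finite set. Morphisms of labelled graphs preserve labels. A *rule* is a finite labelled graph $Q$ with a clique $R$. It holds in $U$ if every morphism $Q[R]\to U$ extends to $Q$. Fair gluing, as in the last proof, gives a countable labelled graph that satisfies any given finite set of rules. We call it their *chase*.

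**Lemma 4.** *Take finitely many rules and finitely many finite labelled graphs, called forbidden. If no forbidden graph maps to the chase, then one can compute a finite labelled graph that satisfies the rules and to which no forbidden graph maps.*

*Proof.* We use Theorem 1.6 of [2]: if $\varphi$ is a sentence of the clique-guarded fragment of first-order logic, $\chi$ is a union of Boolean conjunctive queries, and $\varphi\wedge\neg\chi$ is satisfiable, then $\varphi\wedge\neg\chi$ has a finite model.

Encode edges, colours and labels by binary and unary relations. Being a labelled graph is then expressed by a guarded sentence. Write a rule $(Q,R)$ as
$$\forall\bar x\,\bigl(\delta_R(\bar x)\to\exists\bar y\,(P_{Q,R}(\bar x,\bar y)\wedge\delta_Q(\bar x,\bar y))\bigr).$$
Here $\delta_R$ and $\delta_Q$ are the conjunctions of the atoms of $Q[R]$ and $Q$, and $P_{Q,R}$ is a new relation symbol. This sentence is clique-guarded because $R$ is a clique. Let $\chi$ say that some forbidden graph maps to the structure.

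If the chase is empty, it is the required graph. Otherwise it expands to a model, so a finite model exists, and exhaustive search finds one. ∎

### 4.3 A critical graph without large cliques

By the Excluded Grid Theorem [16], there is a computable function $w$ such that every graph of treewidth at least $w(\ell)$ has the $(\ell\times\ell)$-grid as a minor. The next lemma is the standard encoding of [11, 12].

**Lemma 5.** *Let $\mathrm{tw}(F)\ge w(\ell)$. From an $\ell$-partite graph $H$ one can build a CSP, with an unknown for each vertex of $F$ and a constraint for each edge of $F$, that is satisfiable if and only if $H$ has an $\ell$-clique. The time needed is $c\cdot|H|^{O(1)}$, with $c$ computable from $F$.*

*Proof.* Fix branch sets of a grid minor. A vertex in branch set $(i,j)$ ranges over the pairs $(u,v)\in V_i\times V_j$ such that $u=v$ if $i=j$, and $uv\in E(H)$ otherwise. Consider an edge with ends in branch sets $(i,j)$ and $(i',j')$. Its constraint requires equal first components if $i=i'$, and equal second components if $j=j'$. All other vertices have one possible value, and all other constraints are trivial. A solution amounts to one vertex per row and one per column, equal on the diagonal and adjacent off it. This is an $\ell$-clique. ∎

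**Lemma 6.** *Let $\mathcal W'\subsetneq\mathcal W$ be closed classes with no closed class strictly between them, and suppose $\mathrm{val}(\mathcal W')\ne\mathrm{val}(\mathcal W)$. Let $C\in\mathcal W\setminus\mathcal W'$ have the fewest vertices. If $\mathrm{tw}(C-R)\ge w(\ell)$ for every clique $R$ of $C$, then one can compute an $\ell$-gadget for $(q,\mu)$.*

*Proof.* **The role of $C$.** We claim that every morphism from $C$ to a $\mathcal W$-sum is injective and has its image inside one summand.

Let $C'$ be the subgraph induced by the image. It lies in $\mathcal W$, and it does not lie in $\mathcal W'$ because $C\to C'$. By minimality, the morphism is injective. Now consider the first gluing step after which all of $C'$ is present, and suppose $C'$ is not inside the new summand. Then $C'$ is glued along a clique from two proper induced subgraphs. Both lie in $\mathcal W'$ by minimality, so $C'\in\mathcal W'$. This contradiction proves the claim.

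By the claim, $\{Q\in\mathcal W\mid C\not\to Q\}$ is closed. It contains $\mathcal W'$ and omits $C$. Since no closed class lies strictly between $\mathcal W'$ and $\mathcal W$, we obtain
$$\mathcal W'=\{Q\in\mathcal W\mid C\not\to Q\},\qquad \mathcal W=\langle\mathcal W'\cup\{C\}\rangle.\tag{1}$$

**The template.** Vertices will be *blank* or labelled by a pair $(R,c)$, where $R$ is a clique of $C$ and $c\in V(C)\setminus R$. Edges will be *blank* or *marked*.

Take one rule for each $Q\in\mathcal W'\cup\{C\}$, each clique $R$ of $Q$ and each labelling of $Q[R]$. If $Q\in\mathcal W'$, everything outside $Q[R]$ is blank. If $Q=C$, each $c\notin R$ is labelled $(R,c)$, the edges of $C-R$ are marked, and the edges between $R$ and $C-R$ are blank.

Call a labelling of $C$ *good* if, up to an automorphism of the coloured graph $C$, it is the labelling in one of the rules for $C$. Forbid all other labellings of $C$, and all labellings of small graphs outside $\mathcal W$.

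No forbidden graph maps to the chase. For graphs outside $\mathcal W$, this holds because $\mathcal W$ is closed. A morphism from $C$ to the chase is, by the claim, an injection into a summand. That summand is not in $\mathcal W'$, so it is a copy of $C$. The morphism is then an isomorphism onto it and induces a good labelling. Let $U$ be the finite labelled graph given by Lemma 4.

**The reduction.** Given $H$, apply Lemma 5 to $C-R$ for each clique $R$ of $C$, and call the resulting CSP $I_R$. We define a coloured graph $B_H$.

Its vertices are pairs $(u,x)$ with $u\in V(U)$, coloured like $u$. If $u$ is labelled $(R,c)$, then $x$ ranges over the domain of $c$ in $I_R$. If $u$ is blank, then $x=*$.

Two vertices $(u,x)$ and $(u',x')$ are adjacent if $uu'\in E(U)$, subject to one further requirement. If $uu'$ is marked and its ends are labelled $(R,c)$ and $(R,c')$ with $cc'\in E(C)$, then $(x,x')$ must satisfy the constraint of $I_R$ on $cc'$.

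Put $G_H=G(B_H)$. Since $U$ does not depend on $H$, the time bound holds.

**Correctness of the reduction.** Because $B_H\to U$, every small graph that maps to $B_H$ is in $\mathcal W$. Also, $B_H$ extends every $Q\in\mathcal W'$. To see this, project a morphism $Q[R]\to B_H$ to $U$, extend it by the appropriate rule, and give the new vertices the value $*$.

Suppose $H$ has an $\ell$-clique. Then $B_H$ extends $C$ in the same way, with the new vertices taking their values from a solution of $I_R$. The edges between $R$ and $C-R$ are blank and impose no condition. By (1) and Lemma 3, $B_H$ realises $\mathcal W$.

Suppose $H$ has no $\ell$-clique. A morphism $C\to B_H$ would induce a good labelling of $C$. After composing with an automorphism, its second components would solve some $I_R$, which is impossible. So $C\not\to B_H$, and by (1), $B_H$ realises $\mathcal W'$.

Lemma 2 now shows that we have a gadget. It is positive exactly when $\mathrm{val}(\mathcal W)$ is true. ∎

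### 4.4 A critical clique

Let $J$ be a non-empty clique of $A$. A *$J$-clique* of a coloured graph is a clique whose set of colours is $J$. Let $\mathcal W^{-J}$ consist of the members of $\mathcal W$ that have no $J$-clique. If $\mathcal W$ is closed, then so is $\mathcal W^{-J}$, because every clique of a sum lies in a summand.

**Lemma 7.** *Let $\mathcal W$ be closed, and let $J$ be a clique of $A$ with $\ell^2$ vertices. If $\mathrm{val}(\mathcal W^{-J})\ne\mathrm{val}(\mathcal W)$, then one can compute an $\ell$-gadget for $(q,\mu)$.*

*Proof.* **A property of relations.** By a *relation* we mean a family $D=(D_a)_{a\in J}$ of finite non-empty domains together with a set $\Sigma\subseteq\prod_aD_a$. A homomorphism of relations is a family of maps between corresponding domains that sends tuples to tuples. We call $\Sigma$ a *retract* of $\Sigma'$ if there are homomorphisms $\iota:\Sigma\to\Sigma'$ and $\rho:\Sigma'\to\Sigma$ such that $\rho\iota$ is the identity.

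Set $D_a=\{*\}$ for $a\in V(A)\setminus J$. Let $A_D$ be the graph with vertices $(a,x)$, for $x\in D_a$, in which $(a,x)$ and $(a',x')$ are adjacent whenever $aa'\in E(A)$. By Lemma 1, a tame match in $G(A_D)$ is a tame match $g$ in $G$ together with an arbitrary value in $D_a$ for each vertex of $Q_g$ of colour $a$.

Let $\mathcal W_\Sigma$ be the class of small $A_D$-coloured graphs that belong to $\mathcal W$ when coloured by first components, and in which the second components on every $J$-clique form a tuple of $\Sigma$. Define $\Phi(\Sigma)$ to be $\mathrm{val}(\mathcal W_\Sigma)$, computed over the base $(G(A_D),A_D)$.

Let $\mathbf 0$ and $\mathbf 1$ be the empty and the full relation on one-element domains. Then
$$\Phi(\mathbf 0)=\mathrm{val}(\mathcal W^{-J})\ne\mathrm{val}(\mathcal W)=\Phi(\mathbf 1).$$

Homomorphisms of relations send admitted matches to admitted matches. We derive three properties of $\Phi$. Throughout, solutions have output part $\mu$.

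(a) *If $\Sigma$ is a retract of $\Sigma'$, then $\Phi(\Sigma)$ implies $\Phi(\Sigma')$.* Let $\nu$ be a solution for $\Sigma$. Then $\iota\nu$ restricts to admitted matches. If a child had an admitted match $h$ compatible with $\iota\nu$, then $\rho h$ would be admitted and compatible with $\nu$. So $\iota\nu$ is a solution for $\Sigma'$.

(b) *If $\Sigma'$ is the full preimage of $\Sigma$ under a family $\rho$ of surjections, then $\Phi(\Sigma')=\Phi(\Sigma)$.* Here $\Sigma$ is a retract of $\Sigma'$, which gives one implication. For the other, let $\nu$ be a solution for $\Sigma'$. An admitted match of a child that is compatible with $\rho\nu$ could be lifted by choosing a preimage at each vertex of its shape, following $\nu$ on the interface. The lift would be admitted and compatible with $\nu$. So $\rho\nu$ is a solution for $\Sigma$.

(c) *If $\Phi(\Sigma)$ holds, there are at most $N$ values such that $\Phi$ holds for every restriction of $\Sigma$ to subdomains containing them.* Take the values used by one solution. Restricting the domains creates no new admitted matches.

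**Three relations built from $H$.** Identify $J$ with $\{1,\dots,\ell\}^2$, so that tuples are $\ell\times\ell$ matrices. Let $M$ be the relation with domains $\{0,1\}$ that consists of the matrices with a 1 in every row. Let $\star$ be a new symbol, and define:

- $Y_H$ has domain $V_j\cup\{\star\}$ at position $(i,j)$. It contains the matrices in which no row is an $\ell$-clique of $H$.
- $Z_H$ has domain $V_i$ at position $(i,j)$. It contains the matrices from which one can pick one entry per row so as to obtain an $\ell$-clique of $H$.
- $Z'_H$ has domain $V_i\cup\{\star\}$ at position $(i,j)$. It contains the matrices from which such a clique can be picked, and also those with a $\star$ in every row.

Suppose $H$ has no $\ell$-clique. Then $Y_H$ is full and $Z_H$ is empty. Moreover, $Z'_H$ is the preimage of $M$ under the map that sends $\star$ to 1 and all vertices to 0. By (b),
$$\Phi(Y_H)=\Phi(\mathbf 1),\qquad\Phi(Z_H)=\Phi(\mathbf 0),\qquad\Phi(Z'_H)=\Phi(M).\tag{2}$$

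Suppose instead that $H$ has a clique $v_1,\dots,v_\ell$, with $v_i\in V_i$. Then we have three retractions.

- $\mathbf 1$ is a retract of $Z_H$, as it is of every non-empty relation.
- $Z_H$ is a retract of $Z'_H$. Use the inclusion, and send $\star$ in row $i$ back to $v_i$.
- $M$ is a retract of $Y_H$. In column $j$, let $\iota$ send 0 to $v_j$ and 1 to $\star$. Let $\rho$ send $v_j$ to 0 and everything else to 1.

By (a),
$$\Phi(\mathbf 1)\Rightarrow\Phi(Z_H),\qquad\Phi(Z_H)\Rightarrow\Phi(Z'_H),\qquad\Phi(M)\Rightarrow\Phi(Y_H).\tag{3}$$

**Choosing the relation.** Call an $\ell$-partite graph $H_0$ *accepting* if it has an $\ell$-clique and $\Phi(Z_{H_0})$ holds. By (c), if an accepting graph exists, then one exists with at most $N+\ell$ vertices. So we can compute the first of the following cases that applies. In each case, (2) and (3) give a relation $\Sigma_H$ whose value under $\Phi$ tells whether $H$ has an $\ell$-clique.

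1. *$\Phi(\mathbf 1)$ is true.* Then $\Phi(\mathbf 0)$ is false. Take $\Sigma_H=Z_H$, with positive sign. In the remaining cases, $\Phi(\mathbf 1)$ is false and $\Phi(\mathbf 0)$ is true.
2. *$\Phi(M)$ is true.* Take $\Sigma_H=Y_H$, with positive sign.
3. *No accepting graph exists.* Take $\Sigma_H=Z_H$, with negative sign.
4. *$\Phi(M)$ is false and some $H_0$ is accepting.* Let $H\times H_0$ be the graph whose $i$-th part is the product of the $i$-th parts, with adjacency required in both components. Take $\Sigma_H=Z'_{H\times H_0}$, with positive sign. If $H$ has no $\ell$-clique, then neither does the product, and $\Phi(\Sigma_H)=\Phi(M)$ is false. If $H$ has a clique $v_1,\dots,v_\ell$, then $Z_{H_0}$ is a retract of $Z_{H\times H_0}$, through $u\mapsto(v_i,u)$ in row $i$ and the second projection. So $\Phi(\Sigma_H)$ is true by (a) and (3).

**The reduction.** It remains to turn $\Sigma_H$ into an RDF graph. We cannot list its tuples, as there may be too many.

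Order $J$. For values $x,x'$ at positions $a<a'$, define their *profile* to be three bits that record whether $x=\star$, whether $x'=\star$, and whether $x$ and $x'$ are adjacent vertices. In each of the four cases, a matrix belongs to $\Sigma_H$ if and only if its family of profiles belongs to a computable set $\Omega$ that does not depend on $H$.

Use profiles as edge labels on $A$-coloured graphs, with a single vertex label. Call a labelling *legal* if the labels on every $J$-clique form a member of $\Omega$. Take a rule $(Q,R)$ for each legal labelling $Q$ of a member of $\mathcal W$ and each clique $R$ of $Q$. Forbid the illegal labellings of $A[J]$, and all labellings of small graphs outside $\mathcal W$. No forbidden graph maps to the chase, since $\mathcal W$ is closed and cliques lie in summands. Lemma 4 gives a finite template $U$, independent of $H$.

Let $D$ be the family of domains of $\Sigma_H$. The graph $B_H$ has a vertex $(u,x)$ for each $u\in V(U)$ of colour $a$ and each $x\in D_a$. We give this vertex the colour $(a,x)\in V(A_D)$. Two vertices $(u,x)$ and $(u',x')$ are adjacent if $uu'\in E(U)$ and, when the colours of $u$ and $u'$ both lie in $J$, the label of $uu'$ is the profile of $x$ and $x'$.

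Let $G_H$ be the RDF graph obtained from $B_H$ over the base $(G(A_D),A_D)$. It is computable in time $c\cdot|H|^{O(1)}$.

**Correctness of the reduction.** We check that $B_H$ realises $\mathcal W_{\Sigma_H}$. A small graph that maps to $B_H$ also maps to $U$, so its $A$-colouring lies in $\mathcal W$. The profiles on each of its $J$-cliques are the labels of a $J$-clique of $U$, so the values form a tuple of $\Sigma_H$.

Conversely, let $Q\in\mathcal W_{\Sigma_H}$, let $R$ be a clique of $Q$, and let $f:Q[R]\to B_H$ be a morphism. Label each edge of $Q$ between colours in $J$ by the profile of its values. Label the other edges of $Q[R]$ like their images in $U$, and label the remaining edges arbitrarily. This labelling is legal, and the projection of $f$ to $U$ preserves it. The corresponding rule extends this projection to $Q$. Pairing the extension with the values carried by $Q$ gives a morphism $Q\to B_H$ that extends $f$.

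By Lemma 2, $\mu\in[\![q]\!]_{G_H}$ if and only if $\Phi(\Sigma_H)$ holds. ∎

### 4.5 Proof of Theorem 2

Let $\ell\ge2$. Search for $q\in\mathcal C$, a mapping $\mu$, a base $(G,A)$ and $k\ge\ell^2+w(\ell)$ such that $\mathrm{val}(\mathcal A)\ne\mathrm{val}(\mathcal T_k)$. The search terminates because $\mathcal C$ is recursively enumerable and has unbounded fold width.

For a closed class $\mathcal W$, let $\mathcal W^\circ$ consist of its members that have no clique on $\ell^2$ vertices. It is obtained by applying the operation $\mathcal W\mapsto\mathcal W^{-J}$ for each $\ell^2$-clique $J$ of $A$ in turn, so it is closed. The value of $\mathrm{val}$ changes between two consecutive terms of
$$\mathcal A,\quad\mathcal A^\circ,\quad\mathcal T_k^\circ,\quad\mathcal T_k .$$

If it changes at the first or the last pair, then it changes when a single clique $J$ is excluded, and Lemma 7 applies.

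Otherwise, take a maximal chain of closed classes from $\mathcal T_k^\circ$ to $\mathcal A^\circ$. Two consecutive members $\mathcal W'\subsetneq\mathcal W$ have different values. Every $C\in\mathcal W\setminus\mathcal W'$ lies in $\mathcal A^\circ\setminus\mathcal T_k^\circ$. Its cliques therefore have fewer than $\ell^2$ vertices, and its treewidth exceeds $k$. Thus $\mathrm{tw}(C-R)\ge w(\ell)$ for every clique $R$, and Lemma 6 applies.

All these choices are among finitely many explicit objects. So from $\ell$ we can compute a query of $\mathcal C$, a mapping and an $\ell$-gadget for them.

One of the two signs occurs for infinitely many $\ell$. Fix that sign. Given an $\ell$-partite graph $H$, find the least $\ell'\ge\ell$ whose gadget has this sign. Add $\ell'-\ell$ universal vertices to $H$, each as its own part, and apply the gadget. This is an fpt-reduction to $p\text{-}\mathrm{EVAL}(\mathcal C)$ if the sign is positive, and to its complement otherwise. ∎

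## 5 No dichotomy without guards

A filter-free query with at most one hidden variable in each interface is clique-guarded, so Theorem 3 covers it. We now show that two variables are enough to destroy the dichotomy. Making a query check an encoded computation is a familiar way to obtain such results; compare [6].

**Theorem 4.** *Let $\Pi\in\mathrm{W[1]}$ have both yes-instances and no-instances. There is a decidable class $\mathcal C$ of filter-free queries such that $p\text{-}\mathrm{EVAL}(\mathcal C)$ and $\Pi$ are fpt-equivalent. Every tree in $\mathcal C$ has depth at most one, and every interface has at most two variables.*

*Proof.* Fix an fpt-reduction $x\mapsto(H_x,\ell_x)$ from $\Pi$ to the clique problem. By adding universal vertices, assume that $\ell_x$ is at least 2 and at least the parameter of $x$.

**Encoding computations.** Let $\mathcal K$ be the class of ordered structures, with universe $\{0,\dots,n-1\}$ up to isomorphism, in which:

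- unary relations spell out a string $x$ on an initial segment;
- the reduction halts on $x$ within $n$ steps, and $n$ exceeds $\ell_x$ and $|V(H_x)|$;
- $\mathsf{edge}$ is the edge relation of $H_x$, placed on an initial segment;
- $\mathsf{succ}$ is the successor relation, and $\mathsf{ends}=\{(0,\ell_x)\}$.

Let $\gamma_\ell$ be the Boolean conjunctive query that asks for an $\ell$-clique in $\mathsf{edge}$ and for a $\mathsf{succ}$-path of length $\ell$ whose endpoints are related by $\mathsf{ends}$. In a member of $\mathcal K$ that encodes $x$, it holds if and only if $\ell=\ell_x$ and $x\in\Pi$.

Membership in $\mathcal K$ is decidable in polynomial time. By Fagin's theorem [9], $\mathcal K$ is the class of reducts of the finite models of a first-order sentence $\psi$. The additional relations describe the run of a deterministic machine, so they can be computed in polynomial time.

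Replace equality in $\psi$ by a new relation, axiomatised as a congruence. Every finite model then has a quotient whose reduct is in $\mathcal K$, and $\gamma_\ell$ has the same value in the model and in the quotient. Write
$$\psi=\mathsf Q_1y_1\cdots\mathsf Q_dy_d\,(\chi_1\vee\dots\vee\chi_m),$$
where each $\chi_j$ is a conjunction of literals.

**Checking a strategy.** Fix an IRI $o$, put $u_0=o$, and let the other $u_j$ and the $y_j$ be variables. Define the t-graphs
$$P_i=\{\mathsf{dom}(o)\}\cup\bigcup_{j=1}^{i}\{\mathsf{next}(u_{j-1},u_j),\ \mathsf{value}(u_j,y_j),\ \mathsf{dom}(y_j)\},\qquad L_j=P_d\cup\{\mathsf{leaf}_j(u_d)\}.$$
Consider the following finite set of universally quantified implications.

1. If $\mathsf Q_i=\forall$: $\;P_{i-1}\wedge\mathsf{dom}(y_i)\Rightarrow\exists u_i\,(\mathsf{next}(u_{i-1},u_i)\wedge\mathsf{value}(u_i,y_i))$.
2. If $\mathsf Q_i=\exists$: $\;P_{i-1}\Rightarrow\exists u_i,y_i\,(\mathsf{next}(u_{i-1},u_i)\wedge\mathsf{value}(u_i,y_i)\wedge\mathsf{dom}(y_i))$.
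3. $P_d\Rightarrow\bigvee_j\mathsf{leaf}_j(u_d)$.
4. Let $r\in\{\mathsf{edge},\mathsf{succ},\mathsf{ends}\}$. For a literal $r(y_a,y_b)$ of $\chi_j$, take $L_j\Rightarrow r(y_a,y_b)$. For a literal $\neg r(y_a,y_b)$ of $\chi_j$, take $L_j\wedge r(y_a,y_b)\Rightarrow\bot$.
5. For any other relation symbol, consider a positive literal in $\chi_j$ and a negative literal in $\chi_{j'}$ that use it. Take variable-disjoint copies of $L_j$ and $L_{j'}$, and identify the arguments of the two literals position by position. The resulting t-graph implies $\bot$.

Suppose $G$ contains $\mathsf{dom}(o)$ and satisfies these implications. Define a structure $\mathfrak M_G$ on the IRIs $a$ with $\mathsf{dom}(a)\in G$. The three relations of item 4 are read from $G$. Every other relation contains the tuples asserted by a positive literal of some $\chi_j$ under a homomorphism from $L_j$ to $G$.

By items 3–5, every homomorphism from $P_d$ to $G$ satisfies $\bigvee_j\chi_j$ in $\mathfrak M_G$. By items 1–2 and downward induction on $i$, every homomorphism from $P_i$ satisfies the part of $\psi$ that follows its first $i$ quantifiers. Hence $\mathfrak M_G\models\psi$.

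Conversely, a finite model of $\psi$ yields such a $G$ in polynomial time. Name one of its elements $o$, and record the universe and the three relations of item 4. Then record the tree of plays of a winning strategy for $\psi$, rooted at $o$ and with fresh IRIs for the other positions. Mark each leaf with a disjunct that holds there.

**The queries.** Turn each implication into a pattern tree. Its root is the premise, and it has one child for each disjunct of the conclusion, so no child for $\bot$. Each child also contains $\mathsf{dom}(?z)$ for a fresh output variable $?z$. All other variables are hidden. This tree has the empty mapping as an answer exactly when the implication fails. Its interfaces have at most two variables.

Let $q_\ell$ consist of these trees and one further single-node tree. That node contains the atoms of $\gamma_\ell$, the triple $\mathsf{dom}(o)$, and a $\mathsf{dom}$-atom for each of its variables, all of which are hidden. Put $\mathcal C=\{q_\ell\mid\ell\ge2\}$.

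**The reductions.** Given $x$, build in fpt time a member of $\mathcal K$ that encodes $x$, expand it to a model of $\psi$, and form $G$ as above. The empty mapping is an answer to $q_{\ell_x}$ over $G$ if and only if $x\in\Pi$.

Conversely, consider an instance $(q_\ell,G,\mu)$. If $\mu$ is non-empty, only the trees of the implications matter. They are fixed, so we can answer in polynomial time. Now let $\mu$ be empty. If $\mathsf{dom}(o)\notin G$, the answer is no. If some implication fails, the answer is yes. Otherwise, compute $\mathfrak M_G$ and read $x$ and $\ell_x$ from its quotient. If $\ell_x\ne\ell$, the answer is no. If $\ell_x=\ell$, output $x$, whose parameter is at most $\ell\le|q_\ell|$. Whenever the answer is already known, output a fixed instance of $\Pi$ with that answer. ∎

**Corollary 1.** *If FPT ≠ W[1], there is a class $\mathcal C$ as in Theorem 4 such that $p\text{-}\mathrm{EVAL}(\mathcal C)$ is not in FPT, and neither it nor its complement is W[1]-hard.*

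*Proof.* By the parameterised version of Ladner's theorem [8], some $\Pi\in\mathrm{W[1]}$ is neither in FPT nor W[1]-hard. Let $L$ be the clique problem. If $L\le\overline\Pi$, then $\overline L\le\Pi\le L$, and so $L\le\overline L\le\Pi$, a contradiction. Thus $\overline\Pi$ is not W[1]-hard either. Apply Theorem 4 to $\Pi$. ∎

## 6 Conclusions

Assuming FPT ≠ W[1], bounded fold width characterises the fixed-parameter tractable recursively enumerable classes of clique-guarded queries. For exposed queries it also characterises polynomial time, and on the fragment of [17] it is domination width. Under the same assumption, the dichotomy fails when an interface may contain two unguarded hidden variables.

Three questions remain open here. First, the proof of Theorem 4 uses UNION, so it does not settle the case of single pattern trees with unrestricted projection and self-joins. Second, we have not classified queries with unguarded filters, which include subgraph embedding problems [17]. Third, Example 2 shows that polynomial time for clique-guarded queries needs a finer criterion than bounded fold width, unless P = NP, and we do not know what that criterion should be.

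## Appendix

### A.1 Proof of Proposition 1

Only finitely many $k$ need checking. Up to renaming the IRIs outside $q$, there are also only finitely many mappings $\mu$ on output variables. Fix $k$ and $\mu$.

The statement $\mu\in[\![q]\!]_G$ is a first-order sentence about $G$. It is a disjunction over subtrees, and each disjunct has one negated existential formula per child. The same holds for $\mu\in[\![q]\!]^k_G$, because thinness is a positive Boolean combination of equalities between variables and elements of $K$.

By Definition 1, the free variables under each negation pairwise occur together in triples. After repeating these triples as guards, both sentences belong to clique-guarded negation first-order logic. The constants can be removed by fixing the triples over $K$, in finitely many ways, and storing each other triple in a relation on its entries outside $K$. Sentences of this logic are closed under Boolean operations, and their finite satisfiability is decidable [1]. So we can decide whether the two sentences agree on all RDF graphs. ∎

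### A.2 Proof of Proposition 2

We first recall domination width from [17]. Let $T$ be a subtree with variable set $X$, and write $\mathrm{pat}(T)$ for the union of the t-graphs of its nodes. A *companion* of $T$ is a subtree of any tree of $q$ whose variable set is $X$. Each tree has at most one, and $T$ is one.

Choose a non-empty set of companions and one child of each. Let $S$ be the union of $\mathrm{pat}(T)$ and the t-graphs of the chosen children, with their variables outside $X$ renamed apart. The set $\mathrm{GtG}(T)$ contains $S$ provided that every companion $T'$ with $\mathrm{pat}(T')\subseteq S$ was chosen. Homomorphisms between its members fix $X$, and treewidth is measured after deleting $X$. Then $\mathrm{dw}(q)\le k$ means that, for every $T$, each member of $\mathrm{GtG}(T)$ receives a homomorphism from a member whose core has treewidth at most $k$.

We need three observations, which underlie the proofs in [17]. Let $\mathrm{dom}(\mu)=X$.

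(i) If $\mu$ extends to a homomorphism from a member of $\mathrm{GtG}(T)$ to $G$, then some child of $T$ has a match compatible with $\mu$. This holds because $T$ is always chosen.

(ii) If $\mu$ sends $\mathrm{pat}(T)$ into $G$ but is not an answer, then $\mu$ extends to a homomorphism from some member to $G$. Choose the companions that $\mu$ sends into $G$, each with a child that has a compatible match.

(iii) If $G$ is a frozen member and $\mu$ is the freezing map on $X$, then $\mu$ is not an answer. Every companion that $\mu$ sends into $G$ was chosen, and its chosen child has a compatible match.

Given $G$, $\mu$ and $k\ge1$, let $G_k$ be the union of separately frozen copies of the t-graphs over $K$ that map to $G$, have treewidth at most $k$, and have at most $b$ variables. We take one copy per isomorphism type. Here $b$ is at least the number of variables of $q$ and of every member of every $\mathrm{GtG}(T)$.

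The graph $G_k$ maps to $G$ by a map that fixes $K$, and the two graphs have the same triples over $K$. A child has a compatible match in $G_k$ exactly when it has a compatible $k$-thin match in $G$. Hence $\mu\in[\![q]\!]^k_G$ if and only if $\mu\in[\![q]\!]_{G_k}$. It remains to show that $\mathrm{dw}(q)\le k$ if and only if $G$ and $G_k$ always agree on whether $\mu$ is an answer.

Suppose $\mathrm{dw}(q)\le k$. If $\mu$ is an answer over $G$, the same subtree shows that it is an answer over $G_k$. Conversely, let $T$ witness that $\mu$ is an answer over $G_k$, and suppose $\mu$ is not an answer over $G$. By (ii) and domination, $\mu$ extends to a homomorphism into $G$ from a member whose core has treewidth at most $k$. That core, and hence that member, also maps to $G_k$ by an extension of $\mu$. This contradicts (i).

Now suppose the two graphs always agree. Let $S\in\mathrm{GtG}(T)$ be minimal in the homomorphism preorder, and take $G$ and $\mu$ as in (iii). Then $\mu$ is not an answer over $G_k$. By (ii), some member $S'$ maps to $G_k$, and hence to $S$. By minimality, $S\to S'$. So $S$ is homomorphically equivalent to the unfrozen $G_k$, and its core has treewidth at most $k$. Every member receives a homomorphism from a minimal one, so $\mathrm{dw}(q)\le k$. ∎
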